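\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Two Phase Transitions in the Length of\\ Bilinear Binary Codes for Hamming Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary codes reduce similarity search to comparisons of Hamming distances.
For matrix-valued descriptors, bilinear projections make such codes cheap to compute, and Kim and Choi asked how much accuracy this costs.
In this paper we answer that question in the worst case for all bilinear codes, allowing arbitrary projections, arbitrary quantizers and arbitrary dependence between bits.
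The task is to order, with failure probability $\delta$, any two distances from a query that lie in $[1,R]$ and differ by a factor of at least $c$.
With dense projections, $O(\log^2R\,\log(1/\delta))$ bits suffice for every fixed $c>1$.
Bilinear codes achieve the same bound when $c$ exceeds an explicit threshold $c_0$.
Below $c_0$ their optimal length is polynomial in $R$, and we determine the exponent for every such $c$ except a second threshold $c_1$.
As $c$ decreases, the exponent rises continuously from $0$ to $1$, jumps to $2$ at $c_1$, and tends to $4$ as $c\to1$.
As the number of columns grows, $c_0\to1.887\ldots$ and $c_1\to\sqrt{\pi/2}$.
Even for $R=4$, the ratio $1+\eps$ costs order $\eps^{-4}\log(1/\delta)$ bits up to a logarithm, against $O(\eps^{-2}\log(1/\delta))$ for dense codes.
The lower bounds assume that $\delta$ is polynomially small in $1/R$ and $\eps$, and that the number of rows is at least $\log(1/\delta)$ times a factor depending on the accuracy.
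\end{abstract}

\section{Introduction}

Large retrieval systems often store each item as a string of bits and answer a query by sorting the database in Hamming distance.
Such a code is useful to the extent that this order agrees with the order of the original distances.
Locality-sensitive hashing (LSH) obtains the agreement by quantizing random projections \cite{Charikar,RL}.

For descriptors of very high dimension, the projection matrix itself becomes the main expense.
Gong et al.\ \cite{Gong} therefore arranged a descriptor as a matrix $X$ and quantized the entries of $W^\top XV$, where $W$ and $V$ are small.
Kim and Choi \cite{KC} analyzed one code of this kind and asked whether bilinear projections lose performance against dense ones.
Their bounds, obtained under assumptions on the scale and spectrum of the data, suggest that the loss is small.
An analysis of one code cannot tell which losses are unavoidable, since another quantizer or a learned projection might remove them.

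In this paper we optimize over all bilinear codes and study two questions:
\begin{itemize}
\item how many bits every bilinear code needs in order to rank distances correctly;
\item which code attains this number.
\end{itemize}
Suppose that distances lie in $[1,R]$ and that ratios of at least $c$ must be ordered correctly.
Let $\xi=\sqrt m\,|y_1|$, where $m\ge2$ is the number of columns and $y$ is uniform on the unit sphere of $\Real^m$.
Put $c_p=(\E\xi^p)^{-1/p}$ and $c_0=\exp(-\E\log\xi)$.
Assume that the failure probability $\delta$ is polynomially small in $1/R$ and that the number of rows is a sufficiently large multiple of $\log(1/\delta)$.
Theorem~\ref{thm:main} shows that the optimal length, divided by $\log(1/\delta)$, is
\[
\begin{array}{ll}
O(\log^2R) & \text{if } c>c_0,\\[2pt]
R^{\,p\pm o(1)} & \text{if } c=c_p \text{ with } 0<p<1,\\[2pt]
R^{\,2p\pm o(1)} & \text{if } c=c_p \text{ with } 1<p<2,
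\end{array}
\]
up to a factor $\log\log(1/\delta)$ in the lower bounds.
Dense codes are in the first regime for every $c>1$, so for $c<c_0$ the loss is exponential in $\log R$.

The mechanism is as follows.
A bilinear projection sees a generic difference at its true size, but it sees a rank-one difference at that size multiplied by $\xi$.
Let $F(s)$ be the expected Hamming distance for a generic difference of size $s$.
Correct ranking requires $\E F(cs\xi)>F(s)$ at every scale, which forces $F$ to grow like $s^p$.
For $p>1$ this growth is compatible with the triangle inequality only if $F$ also has a large constant term.
The noise that comes with this term squares the length.

\section{Related Work}

We recall the quantizer that our construction uses, and then the known results on bilinear hashing and on code length.

\subsection{LSH: Shift-Invariant Kernels}

The code LSH-SIK of Raginsky and Lazebnik \cite{RL} applies the quantizer $f(z)=\mathbf 1[\cos(z+b)+t\ge0]$ to a random projection $z$, where $b\sim\mathrm{Unif}[0,2\pi]$ and $t\sim\mathrm{Unif}[-1,1]$. They showed that
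\begin{equation}\label{eq:rl}
\PP[f(z)\ne f(z')]=\frac2\pi\Big|\sin\frac{z-z'}2\Big|.
\end{equation}
With a dense standard Gaussian projection, two points at distance $s$ receive different bits with probability
\begin{equation}\label{eq:rl2}
\frac8{\pi^2}\sum_{i\ge1}\frac{1-e^{-i^2s^2/2}}{4i^2-1}.
\end{equation}
Boufounos et al.\ \cite{BRM} studied more generally how a periodic quantizer shapes the distance between codes.
Covering many scales with one short code per scale goes back to \cite{KOR}.

\subsection{Hashing with Bilinear Projections}

The closest work is \cite{KC}, which applies $f$ to $w^\top Xv$ with Gaussian $w$ and $v$.
It identifies the resulting kernel as $\det(I+\Delta\Delta^\top)^{-1/2}$, where $\Delta=X-Y$.
It compares this kernel with the Gaussian one when $\|X\|_F\le0.8$ and the eigenvalues of $\Delta\Delta^\top$ satisfy $\lambda_1\le0.28\sum_{i\ge2}\lambda_i$.
It also proposes selecting bits at random from a larger product $W^\top XV$, a device that we keep.
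Delogne and Jacques \cite{DJ} recently proved uniform approximation bounds for sign and periodic rank-one features of subspaces.
Both papers concern specified feature maps.

Indyk and Szarek \cite{IS} studied how the distortion of embeddings into $\ell_1$ behaves under tensor products, and reduced it by grouping coordinates into blocks.
The constant $\sqrt{\pi/2}$ and the concavity step in our upper bound are familiar from that setting.

\subsection{Bounds on Code Length}

The lower bounds in \cite{YCP,AK,DS} hold for unrestricted encoders, so they do not separate bilinear codes from dense ones.
Some structure is known to be nearly free: double circulant matrices match Gaussian matrices up to logarithmic factors for additive error \cite{DMS}.
We know of no earlier published result that separates all bilinear codes from dense codes or determines their dependence on the range of distances.

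\section{Analysis of Bilinear Codes}

Data points are matrices in $\Real^{n\times m}$, and $\|\cdot\|$ is the Frobenius norm.
A \emph{code of rank $r$ and length $k$} is a map
\begin{equation}\label{eq:code}
H(X)=\big(f_1(XV_1),\dots,f_k(XV_k)\big),
\end{equation}
where the matrices $V_l\in\Real^{m\times r}$ and the Borel functions $f_l:\Real^{n\times r}\to\{0,1\}$ are arbitrary.
Every code whose bits each quantize one number $w^\top Xv$ has rank one, including those of \cite{Gong,KC}.
Rank $r$ allows each bit to be any function of $r$ such numbers, and rank $m$ includes dense codes.
We write $D(X,Y)$ for the Hamming distance between $H(X)$ and $H(Y)$.

For $c>1$, we call $(X,Y,Z)$ a \emph{$(c,R)$-triple} if
\[
1\le\|X-Y\|\qquad\text{and}\qquad c\|X-Y\|\le\|X-Z\|\le R .
\]
The code \emph{misranks} the triple if $D(X,Y)\ge D(X,Z)$.
Let $k_r^*(c,R,\delta)$ be the least length of a random code of rank $r$ that misranks each $(c,R)$-triple with probability at most $\delta$.
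Throughout, $\delta\le1/2$ and $L=\log(1/\delta)$. The letter $C$ denotes absolute constants that may change from line to line.

For the first question, we construct one distribution of triples on which every short code fails.
For the second, we change the scalar quantizer of \cite{KC} and keep its architecture.

\subsection{The Gain of a Projection}

Fix integers $1\le r,\rho\le m$.
The parameter $\rho$ will be the rank of a difference. Unrestricted data correspond to $\rho=1$.
For a uniformly random $m\times m$ orthogonal matrix $O$, define the \emph{gain} $\xi\ge0$ and the thresholds $c_p$ by
\begin{equation}\label{eq:gain}
\xi^2=\frac m{r\rho}\sum_{i\le\rho}\sum_{j\le r}O_{ij}^2,\qquad
c_p=(\E\xi^p)^{-1/p}\quad(0<p\le2),\qquad c_0=e^{-\E\log\xi}.
\end{equation}
We use two properties.
\begin{itemize}
\item \textbf{Property 1}: $\E\xi^2=1$, $\E\xi^4\le3$, $\|\xi^2\|_{\psi_1}\le C$, and $1/3\le\E\xi^p\le1$ for $0<p\le2$.
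\item \textbf{Property 2}: If $r,\rho<m$, then $c_p$ decreases continuously and strictly from $c_0<\infty$ to $c_2=1$. If $r=m$, then $\xi=1$ and every $c_p$ equals $1$.
\end{itemize}
Here $\|\cdot\|_{\psi_1}$ is the subexponential norm \cite{Vershynin}.
Each $mO_{ij}^2$ has mean $1$, second moment $3m/(m+2)$ and bounded $\psi_1$ norm, and $\xi^2$ is an average of such variables.
H\"older's inequality then gives $\E\xi^p\ge(\E\xi^4)^{-(2-p)/2}\ge1/3$.
Property 2 is the monotonicity of power means, together with $\E\log|O_{11}|>-\infty$.

\subsection{Bounds on Expected Hamming Distance}

We compare a perturbation spread over all columns with a perturbation of rank $\rho$.
Let $P$ be a uniformly random orthogonal projection of rank $\rho$ on $\Real^m$, and let $G,G_0,G_1,\dots$ be independent standard Gaussian $n\times m$ matrices.
For $\tau>0$ and $0<u<1$, put
\begin{equation}\label{eq:triple}
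X_i=G_0(I-P)+\big(\sqrt{1-u}\,G_0+\sqrt u\,G_i\big)P\quad(i\ge1),\qquad
Y=e^{-\tau}X_1+\sqrt{1-e^{-2\tau}}\,G .
\end{equation}
The sequence $(X_i)$ is exchangeable.
Given $P$, each $X_i$ is standard Gaussian, and corresponding rows of $X_1$ and $X_2$ have cross-covariance $I-uP$. Moreover,
\begin{equation}\label{eq:chi}
\|X_1-Y\|^2\sim2(1-e^{-\tau})\chi^2_{nm},\qquad \|X_1-X_2\|^2\sim2u\,\chi^2_{n\rho}.
\end{equation}
For a fixed code, define $\Psi(\tau)=\E D(X_1,Y)$.
Expansions like part (a) below were used for LSH lower bounds in \cite{OWZ}, and part (b) is the subadditivity of rotation sensitivity from \cite{KKO}.
Only part (c) uses the rank.

\begin{lemma}\label{lem:psi}
Every code of rank $r$ and length $k$ satisfies the following.
\begin{itemize}
\item[(a)] $\Psi(\tau)=\sum_{q\ge1}A_q(1-e^{-q\tau})$, where $A_q\ge0$ and $\sum_qA_q\le k$.
\item[(b)] $\Psi(\tau')\le2\sqrt{\tau'/\tau}\;\Psi(\tau)$ for $0<\tau\le\tau'$.
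\item[(c)] $\E D(X_1,X_2)\le\E\,\Psi\big(\frac u{1-u}\cdot\frac\rho m\,\xi^2\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
All claims are additive, so consider one bit $f(XV)$.
After changing $f$, we may assume that $V$ has $r$ orthonormal columns.
Identify the degree-$q$ Hermite component of $f$ isometrically with a symmetric tensor $f_q\in(\Real^n\otimes\Real^r)^{\otimes q}$.
Let $N,N'$ be jointly Gaussian in $\Real^{n\times r}$, each standard, with symmetric cross-covariance $T$.
Mehler's formula \cite{Janson} states that $\E f(N)f(N')=\sum_q\langle f_q,T^{\otimes q}f_q\rangle$. Hence
\begin{equation}\label{eq:mehler}
\PP[f(N)\ne f(N')]=2\sum_{q\ge1}\big(|f_q|^2-\langle f_q,T^{\otimes q}f_q\rangle\big).
\end{equation}

\noindent\emph{Part (a):} Take $T=e^{-\tau}I$. Then $A_q=2|f_q|^2$, and these sum to $2\,\mathrm{Var}f\le1$.

\noindent\emph{Part (b):} Let $\theta(\tau)=\arccos e^{-\tau}$ and $J=\lceil\sqrt{\tau'/\tau}\,\rceil$.
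Since $-\theta^{-2}\log\cos\theta$ increases on $(0,\pi/2)$, we have $\theta(\tau')\le J\theta(\tau)$.
For independent $N,N'$, divide the arc $N\cos\theta+N'\sin\theta$, $0\le\theta\le\theta(\tau')$, into $J$ equal steps.
The function $\Psi$ is nondecreasing, so $f$ changes across each step with probability at most $\Psi(\tau)$.
A union bound gives $\Psi(\tau')\le J\Psi(\tau)$.

\noindent\emph{Part (c):} Given $P$, the pair $(X_1V,X_2V)$ has $T=I_n\otimes e^{-B}$, where $B=-\log(I_r-uV^\top PV)$.
Thus $T^{\otimes q}=\exp(-B^{[q]})$, where $B^{[q]}$ is the sum of $q$ copies of $I_n\otimes B$, one acting on each tensor factor.
The law of $B$ is invariant under orthogonal conjugation, so $\E[B^{[q]}\mid\tr B]=(q\tr B/r)I$.
Apply Jensen's inequality first to the spectral measure of $B^{[q]}$ at $f_q$ and then to the conditional law of $B$. This gives
\[
\E\big[\langle f_q,T^{\otimes q}f_q\rangle\mid\tr B\big]\ge|f_q|^2e^{-q\tr B/r}.
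\]
By \eqref{eq:mehler}, the bit differs with probability at most $\E\Psi(\tr B/r)$.
Finally, $\tr B\le\frac u{1-u}\tr(V^\top PV)$, and $\tr(V^\top PV)/r$ has the law of $\rho\xi^2/m$.
\end{proof}

Lemma~\ref{lem:psi}(c) says that no processing within a bit, however nonlinear, can undo the random gain.

\subsection{Lower Bounds on Code Length}

Correct ranking needs a gap between two expected Hamming distances that is large enough to absorb their fluctuations.
The bits may be dependent, so we obtain these fluctuations from the geometry of the cube.

\begin{lemma}\label{lem:cube}
Let $j\ge1$ be an integer, $M=(40k)^{j+1}$, and let $x_1,\dots,x_M\in\{0,1\}^k$ be distinct, with Hamming distances $d_{ii'}$.
Put $\bar d=M^{-2}\sum_{i,i'}d_{ii'}$, $\nu_i=\min_{i'\ne i}d_{ii'}$ and $\bar\nu=M^{-1}\sum_i\nu_i$. Then
\[
\bar d-\bar\nu\ge\max\Big\{\frac j8,\ \frac{\bar d}{40}\sqrt{\frac jk}\Big\}.
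\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cube}.
\end{proof}

We now define the hard distribution. For a sufficiently large absolute constant $C_0$, assume
\begin{equation}\label{eq:A}
0<\eps\le1,\qquad R\ge2c,\qquad\delta\le(\eps/R)^{C_0},\qquad n\ge C_0\,\eps^{-2}L .
\end{equation}
Let $\beta=(1+\eps)^{1/4}$ and $c'=(1+\eps)c$.
Let $J$ be the largest integer with $\beta^{J+3}c\le R$, and put $S=\beta^J$.
Then $1\le J\le8\eps^{-1}\log R$ and $S\ge R/c'$.

The triple at \emph{scale} $s\in\{\beta,\beta^2,\dots,\beta^J\}$ is $(X_1,Y,X_2)$ from \eqref{eq:triple}, with
\[
\tau=\tau_0s^2,\qquad u=\beta^4c^2\tau\,m/\rho .
\]
Here $\tau_0>0$ is so small that $1-u\ge\beta^{-2}$ and $1-e^{-\tau}\ge\tau/\beta$ at all these scales.
We measure lengths in the unit $\sqrt{2\tau_0nm}$. This is allowed because the class \eqref{eq:code} is invariant under rescaling.

By \eqref{eq:A}, with probability at least $1-4e^{-\eps^2n/C}\ge1-\delta$, both chi-square variables in \eqref{eq:chi} are within a factor $\beta$ of their means.
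In that event $\|X_1-Y\|\in[s/\beta,\beta s]$ and $\|X_1-X_2\|\in[\beta cs,\beta^3cs]$, so we have a $(c,R)$-triple.
The distribution $\mathcal D$ picks a uniformly random scale, draws the triple, and conditions on its being a $(c,R)$-triple.

Write $F(s)=\Psi(\tau_0s^2)$ for $s\ge0$.
By Lemma~\ref{lem:psi}, $F$ is nondecreasing, $0\le F\le k$, and
\begin{equation}\label{eq:sub}
F(s')\le2(s'/s)F(s)\qquad(0<s\le s').
\end{equation}

\begin{lemma}\label{lem:gap}
Assume \eqref{eq:A}. Suppose that a code of rank $r$ and length $k\le\delta^{-1/16}/40$ misranks a triple from $\mathcal D$ with probability at most $\delta$.
Then there is an integer $j\ge L/(24\log(40k))$ such that, with $\eta=\frac1{80}\sqrt{j/k}$,
\begin{equation}\label{eq:gap}
\E F(c's\xi)\ge(1+\eta)F(s)+\frac j{32}\qquad\text{for all }s\in[1,S].
\end{equation}
\end{lemma}

\begin{proof}
Without the conditioning, the probability of misranking is at most $2\delta$.
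At each fixed scale it is therefore at most $2J\delta\le\sqrt\delta$.
Let $j$ be the largest integer with $M=(40k)^{j+1}\le\delta^{-1/8}$.
Then $j\ge1$ and $3j\ge j+2>L/(8\log(40k))$. Also $kM^2\sqrt\delta\le\delta^{1/8}\le1/128$.

Fix a scale $s$ and form $\bar d$, $\nu_i$ and $\bar\nu$ from $H(X_1),\dots,H(X_M)$.
The event $H(X_1)=H(X_2)$ implies misranking.
By exchangeability, the $M$ words are thus distinct with probability at least $1-M^2\sqrt\delta>0$.
In particular $M\le2^k$, so $j\le k$.
When the words are distinct, averaging the two bounds of Lemma~\ref{lem:cube} gives $\bar d\ge(1+\eta)\bar\nu+j/16$.
The right side never exceeds $2k$. Hence
\[
\E D(X_1,X_2)\ge\E\bar d\ge(1+\eta)\E\bar\nu+j/16-2kM^2\sqrt\delta .
\]
The triples $(X_1,Y,X_i)$, $i\ge2$, all have the same law.
So $D(X_1,Y)<\nu_1$ except with probability $M\sqrt\delta$, and
\[
F(s)\le\E\nu_1+kM\sqrt\delta=\E\bar\nu+kM\sqrt\delta .
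\]
Combining these estimates with Lemma~\ref{lem:psi}(c) yields
\[
\E F(\beta^3cs\xi)\ge\E D(X_1,X_2)\ge(1+\eta)F(s)+j/16-4kM^2\sqrt\delta\ge(1+\eta)F(s)+j/32 .
\]
For a general $s\in[1,S]$, apply this at a scale in $[s,\beta s]$ and use the monotonicity of $F$.
\end{proof}

The next proof compares $F$ with the power function $s^p$, in the manner of Lundberg's inequality for random walks.

\begin{theorem}\label{thm:lower}
Let $0<p<2$ and $1<c\le c_p/(1+\eps)$, and assume \eqref{eq:A}.
If a code of rank $r$ and length $k$ misranks a triple from $\mathcal D$ with probability at most $\delta$, then
\[
k\log(40k)\ge R^pL/C .
\]
If $p>1$, then also
\[
k\log(40k)\ge8^{-2p/(p-1)}R^{2p}L/C .
\]
In particular, these bounds hold for $k=k_r^*(c,R,\delta)$.
\end{theorem}

\begin{proof}
If $k>\delta^{-1/16}/40$, then \eqref{eq:A} gives $k\ge(R/\eps)^4L$ and we are done. Otherwise Lemma~\ref{lem:gap} applies.
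Since $c'\le c_p$, we have $\E(c'\xi)^p\le1$. By Property 1, $S^p\ge R^p\,\E\xi^p\ge R^p/3$. Define
\[
\lambda=\sup_{s\ge1}\frac{F(s)-F(1)}{s^p}\in[0,k].
\]
As $F$ is nondecreasing,
\begin{equation}\label{eq:maj}
F(s)\le F(1)+\lambda s^p\qquad\text{for all }s\ge0 .
\end{equation}
Substituting \eqref{eq:maj} into the left side of \eqref{eq:gap} gives
\[
(1+\eta)F(s)+j/32\le F(1)+\lambda s^p\qquad(1\le s\le S).
\]
On $[1,S]$, the ratio defining $\lambda$ is therefore at most $\lambda-j/(32S^p)$.
So the supremum can be restricted to $s>S$.
Taking $s=1$ in the last display, we obtain
\begin{equation}\label{eq:key}
\eta F(1)+j/32\le\lambda\le\sup_{s>S}F(s)/s^p .
\end{equation}

\noindent\emph{First bound:} Since $F\le k$, inequality \eqref{eq:key} gives $k\ge jS^p/32$. Now use $j\ge L/(24\log(40k))$.

\noindent\emph{Second bound:} For $p>1$, \eqref{eq:sub} and \eqref{eq:key} give $0<\lambda\le2F(S)S^{-p}$.
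Put $\alpha=8^{-1/(p-1)}$. By \eqref{eq:sub} and \eqref{eq:maj},
\[
\frac\alpha2F(S)\le F(\alpha S)\le F(1)+2\alpha^pF(S)=F(1)+\frac\alpha4F(S).
\]
Thus $F(1)\ge\alpha F(S)/4>0$, and \eqref{eq:key} gives $\eta\le8^{p/(p-1)}S^{-p}$.
The claim follows from $k=j/(80\eta)^2$.

Finally, a random code attaining $k_r^*$ has a realization whose error under $\mathcal D$ is at most $\delta$.
\end{proof}

The distribution $\mathcal D$ does not depend on the code.
Theorem~\ref{thm:lower} therefore also covers projections and quantizers that are learned from $\mathcal D$ and evaluated on fresh samples.

\subsection{Upper Bounds on Code Length}

Algorithm~\ref{alg:code} makes two changes to the quantizer of \cite{RL,KC}.
Each bit receives its own frequency from a power law, following Schoenberg's integral representation of $|x|^p$ \cite{Schoenberg}.
For $p\ge1$, the threshold is also redrawn on each cell of a fine grid.
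This turns stochastic rounding, used for Fourier features in \cite{Zhang}, into a fixed function of the input.

Let $p'=1$ if $p<1$, $p'=2$ if $1\le p<2$, and $p'=4$ if $p=2$. Set
\begin{equation}\label{eq:param}
\omega_0=\frac1R\Big(\frac{\eps}{2160}\Big)^{1/(p'-p)},\qquad a=\lceil C\eps^{-2}L\rceil,\qquad
k=\begin{cases}\lceil C\eps^{-2}\omega_0^{-p}L\rceil,&p<1,\\ \lceil C\eps^{-2}\omega_0^{-2p}L\rceil,&p\ge1.\end{cases}
\end{equation}
Choose a cell width $\zeta>0$ with $\PP[|gO_{11}|\le\zeta\sqrt r\,]\le\delta/(10a^2)$, where $g\sim\mathcal N(0,1)$ is independent of $O$.

\begin{algorithm}[ht]
\caption{Bilinear code with power-law frequencies}\label{alg:code}
\begin{algorithmic}[1]
\REQUIRE A matrix $X\in\Real^{n\times m}$, a rank $r$, an exponent $p\in(0,2]$, and $\omega_0,a,k,\zeta$ as above.
\ENSURE A word of $k$ bits. All random choices are independent and are made once for all inputs.
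\STATE Draw standard Gaussian $W_1,\dots,W_a\in\Real^{n\times r}$. Draw $V_1,\dots,V_a\in\Real^{m\times r}$, each equal to $\sqrt{m/r}$ times a uniformly random orthonormal frame.
\STATE For each $l\le k$, draw uniformly $(i_l,j_l)\in\{1,\dots,a\}^2$, $b_l\in[0,2\pi]$ and $\alpha_l,\beta_l\in[0,1]$. If $p<1$, set $\alpha_l=0$.
\STATE If $p<2$, draw $\omega_l$ with density $p\,\omega_0^p\,\omega^{-1-p}$ on $[\omega_0,\infty)$. If $p=2$, set $\omega_l=\omega_0$.
\STATE Compute $z_l=\tr(W_{i_l}^\top XV_{j_l})$ and $t_l=2\,\mathrm{frac}(\alpha_l\lfloor z_l/\zeta\rfloor+\beta_l)-1$.
\STATE Output the bits $\mathbf 1[\cos(\omega_lz_l+b_l)+t_l\ge0]$.
\end{algorithmic}
\end{algorithm}

The \emph{stable rank} of a nonzero matrix $\Delta$ is $\|\Delta\|^2/\|\Delta\|_{\rm op}^2$. It is always at least $1$.

\begin{theorem}\label{thm:upper}
Let $0<p\le2$, $0<\eps\le1$ and $(c/c_p)^p\ge1+\eps$.
With the parameters \eqref{eq:param}, Algorithm~\ref{alg:code} is a random code of rank $r$.
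It misranks each $(c,R)$-triple in which $X-Z$ has stable rank at least $\rho$ with probability at most $\delta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For $r=1$, every bit quantizes one entry of the $a\times a$ matrix $W^\top XV$, and $a$ does not depend on $R$ for given $\eps$ and $\delta$.
The encoder stores $O((n+m)a+k)$ real numbers and uses $O(nma+na^2+k)$ operations.

\subsection{Optimal Code Length}

Theorems~\ref{thm:lower} and \ref{thm:upper} have the same exponents, which gives our main result.

\begin{theorem}\label{thm:main}
Define $c_p$ by \eqref{eq:gain} with $\rho=1$.
\begin{itemize}
\item[(a)] If $c>c_0$ and $R\ge8$, then $k_r^*(c,R,\delta)\le KL\log^2R$, where $K$ depends only on $c/c_0$. For $r=m$ this covers every $c>1$.
\item[(b)] Let $r<m$, $\gamma>0$, and $c=c_p$ with $p\in(0,1)\cup(1,2)$. Put $\theta=p$ if $p<1$ and $\theta=2p$ if $p>1$.
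There is $K=K(r,p,\gamma)$ such that, whenever $R\ge K$, $\delta\le R^{-K}$ and $n\ge KL$,
\[
R^{\theta-\gamma}\,\frac L{\log L}\ \le\ k_r^*(c,R,\delta)\ \le\ R^{\theta+\gamma}L .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (a):} Apply Theorem~\ref{thm:upper} with $p=1/\log R\le1/2$ and $\eps=\min\{1,p\log(c/c_0)\}$.
This is allowed because $(c/c_p)^p\ge(c/c_0)^p\ge1+\eps$.
The factor $\omega_0^{-p}=e\,(2160/\eps)^{p/(1-p)}$ is bounded in terms of $c/c_0$.

\noindent\emph{Part (b):} Choose $p_-<p<p_+$ in $(0,2)$, within $\gamma/4$ of $p$ and on the same side of $1$ as $p$.
By Property 2, the ratios $c_{p_-}/c_p$ and $c_p/c_{p_+}$ exceed $1$ for each $m>r$.
As $m\to\infty$, $\xi^2$ converges in law to the nonconstant variable $\chi_r^2/r$, and the relevant moments converge by Property 1.
So both ratios are bounded away from $1$ uniformly in $m$.
We may thus apply Theorem~\ref{thm:lower} with $p_-$ and Theorem~\ref{thm:upper} with $p_+$, for an $\eps$ depending only on $r,p,\gamma$.
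For $T\ge1$, the inequality $k\log(40k)\ge T$ implies $k\ge T/\log(40T)$.
For large $R$, a factor $R^{\gamma/2}$ absorbs the constants and the factor $\log R$.
\end{proof}

These bounds also apply to codes that must rank all $(c,R)$-triples of any $N$-point database with probability $1/2$, with $L$ of order $\log N$.
The upper bounds follow by a union bound.
For the lower bounds, a code with error above $\delta$ under $\mathcal D$ ranks $\lceil1/\delta\rceil$ independent triples all correctly with probability below $1/e$.
The condition on $\delta$ then says that $N$ is at least a fixed power of $R$.

A loss remains even when all distances are of the same order.

\begin{theorem}\label{thm:eps}
Let $m\ge2$, $0<\eps\le1/C$, $\delta\le\eps^{C}$ and $n\ge C\eps^{-2}L$. Then
\[
\frac{\eps^{-4}L}{C\log(L/\eps)}\le k_1^*(1+\eps,4,\delta)\le C\eps^{-4}L,
\qquad\text{whereas}\qquad k_m^*(1+\eps,4,\delta)\le C\eps^{-2}L .
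\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:eps}.
\end{proof}

\section{Numerical Values}

We report no experiments, but the thresholds are easy to evaluate.
For fixed $d=r\rho$ and $m\to\infty$, $\xi^2$ tends to $\chi_d^2/d$, and
\[
c_p\to\sqrt{\frac d2}\,\Big(\frac{\Gamma(d/2)}{\Gamma((d+p)/2)}\Big)^{1/p}.
\]
For $d=1$ we have $c_1\to\sqrt{\pi/2}$ and $c_0\to\sqrt{2e^{\gamma_E}}$, where $\gamma_E$ is Euler's constant.
Table~\ref{tab} shows, for example, that resolving a gap of about ten percent with a bilinear code has exponent about $3$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $c_0$ & $c_{1/2}$ & $c_1$ & $c_{3/2}$\\ \hline
exponent of $R$ & $0$ & $1/2$ & jumps from $1$ to $2$ & $3$\\ \hline
$r\rho=1$ & 1.887 & 1.479 & 1.253 & 1.106\\
$r\rho=2$ & 1.335 & 1.217 & 1.128 & 1.058\\
$r\rho=5$ & 1.112 & 1.080 & 1.051 & 1.024\\
$r\rho=20$ & 1.026 & 1.019 & 1.013 & 1.006
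\end{tabular}
\caption{Thresholds in the limit of many columns.}\label{tab}
\end{table}

The thresholds approach $1$ as the rank of the differences grows.
This is consistent with the good empirical results in \cite{Gong,KC}.
The spectral condition of \cite{KC} asks only for stable rank at least $32/7\approx4.57$.
When $\rho=5$ and $n,m$ are large, both differences in our hard triples satisfy it with high probability.

\section{Conclusions}

We have determined how the optimal length of a bilinear code for Hamming ranking grows with the range of distances, for small failure probability and sufficiently many rows.
The growth is polylogarithmic above $c_0$ and polynomial below it, and the exponent jumps from $1$ to $2$ at $c_1$.
A scalar quantizer applied to entries of $W^\top XV$ attains these exponents.

The exponent at exactly $c=c_1$, the lower-order factors and the case of constant failure probability remain open.
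The loss is specific to comparison by Hamming distance: the unquantized projections preserve each distance within $1\pm\eps$, as \eqref{eq:conc} shows with $h(x)=x^2$.

\appendix

\section{Bounds on Nearest Neighbor Distances in the Cube}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Since $M\le2^k$, we have $j\le k$.
Let $\mu$ be the centroid of the words. After flipping coordinates, assume $\mu_l\le1/2$ for all $l$.
Put $U_i=x_i-\mu$ and $\Gamma=\bar d-\bar\nu$.
Hamming distance is squared Euclidean distance, so the variance $v=M^{-1}\sum_i|U_i|^2$ satisfies $v=\bar d/2\le k/4$.

\medskip\noindent\emph{First bound:}
Group the words by the positions of their first $j$ ones, or of all their ones if there are fewer than $j$.
There are at most $(k+1)^j\le M/(40k)$ groups.
A word with fewer than $j$ ones is alone in its group, so at least half of the words have $j$ ones or more.
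The group of such a word has a centroid with $j$ coordinates equal to $1$, at squared distance at least $j/4$ from $\mu$.
By the decomposition of variance, the average variance within groups is at most $v-j/8$.

If word $i$ lies in a group $Q$, then $\sum_{i'\in Q}d_{ii'}\ge(|Q|-1)\nu_i\ge|Q|\nu_i-k$.
Dividing by $|Q|$ and averaging over $i$ gives
\[
\bar\nu\le2(v-j/8)+k(k+1)^j/M\le\bar d-j/4+1/40 .
\]
Hence $\Gamma\ge j/8\ge1/8$.

\medskip\noindent\emph{Second bound:}
If $\Gamma\ge v/4=\bar d/8$, we are done. Assume $\Gamma<v/4$.
The numbers $e_i=|U_i|^2-\nu_i/2$ have mean $\Gamma/2$.
For $i\ne i'$, the inequality $d_{ii'}\ge(\nu_i+\nu_{i'})/2$ gives
\begin{equation}\label{eq:ip}
2\langle U_i,U_{i'}\rangle\le e_i+e_{i'} .
\end{equation}
Summing over $i'\ne i$ gives $-2k\le-2|U_i|^2\le(M-2)e_i+M\Gamma/2$.
As $\Gamma\ge1/8$ and $M\ge1600k^2$, it follows that $e_i\ge-\Gamma$.
By Markov's inequality applied to $e_i+\Gamma$, the set $A=\{i:e_i\le2\Gamma\}$ has size $N\ge M/2$.

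For every $i$ we have $|U_i|^2+v=M^{-1}\sum_{i'}d_{ii'}\ge\bar\nu-k/M$.
Thus $|U_i|^2\ge v-2\Gamma\ge v/2$.
Let $z_{ii'}$ be the inner product of $U_i/|U_i|$ and $U_{i'}/|U_{i'}|$.
For distinct $i,i'\in A$, inequality \eqref{eq:ip} gives
\[
z_{ii'}\le\alpha:=4\Gamma/v,\qquad\text{where }2/k\le\alpha<1 .
\]

We finish with the polynomial method for spherical codes \cite{DGS}. All sums below are over $A\times A$.
The matrix $(z_{ii'}^{2j+1})$ is positive semidefinite, so $\sum z_{ii'}^{2j+1}\ge0$.
The matrix $(z_{ii'}^j)$ has trace $N$ and rank at most $\binom{k+j-1}j\le(2ek/j)^j$.
This gives Welch's bound \cite{Welch}, namely $\sum z_{ii'}^{2j}\ge wN^2$ with $w=(j/(2ek))^j$.
On the other hand, $z^{2j}(z+\alpha)\le2\alpha^{2j+1}$ whenever $z\le\alpha$. Therefore
\[
\alpha wN^2\le\sum z_{ii'}^{2j}(z_{ii'}+\alpha)\le2N+2\alpha^{2j+1}N^2 .
\]
Since $2/(\alpha N)\le k/N\le w/2$, we get $\alpha^{2j}\ge w/4$ and so $\alpha\ge\frac12\sqrt{j/(2ek)}$.
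Hence $\Gamma=\alpha\bar d/8\ge\frac{\bar d}{40}\sqrt{j/k}$.
\end{proof}

\section{Bounds for the Power-Law Code}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Bit $l$ depends on $X$ only through $XV_{j_l}$, so the code has rank $r$.

\medskip\noindent\emph{One quantizer:}
Consider two scalar inputs with difference $x$, where $|x|>\zeta$.
We claim that a random quantizer separates them with probability $\pi_0+\kappa\,\omega_0^p\,h(x)$.
Here $\pi_0=0$ if $p<1$ and $\pi_0=1/4$ otherwise, $\kappa\ge1/16$ depends only on $p$, and
\begin{equation}\label{eq:h}
\max\big\{0,\ |x|^p-2\omega_0^{p'-p}|x|^{p'}\big\}\le h(x)\le|x|^p .
\end{equation}

For $p<1$, let $I_p=\int_0^\infty|\sin(y/2)|\,y^{-1-p}dy$. By \eqref{eq:rl}, we can take
\[
\kappa=\frac2\pi pI_p,\qquad h(x)=\frac1{I_p}\int_{\omega_0}^\infty\Big|\sin\frac{\omega x}2\Big|\,\omega^{-1-p}d\omega .
\]
Extending the integral to $(0,\infty)$ gives $|x|^p$, and the added part is at most $|x|\omega_0^{1-p}/(2(1-p)I_p)$.
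Integration over $[0,1]$ shows $I_p\ge1/(\pi(1-p))$, which proves \eqref{eq:h}.
Summation over periods shows $I_p\ge4\sum_{i\ge1}(2\pi i)^{-1-p}\ge1/(\pi^2p)$, so $\kappa\ge2/\pi^3>1/16$.

For $p\ge1$, the two inputs lie in different cells, so their thresholds are independent and uniform on $[-1,1]$.
Given $\omega$ and $b$, the bit at $z$ equals $1$ with probability $(1+\cos(\omega z+b))/2$.
Averaging over $b$, the two bits differ with probability $\frac14+\frac14(1-\cos\omega x)$.
For $p<2$, let $J_p=\int_0^\infty(1-\cos y)y^{-1-p}dy\ge1/(3(2-p))$, and take
\[
\kappa=\frac{pJ_p}4\ge\frac1{12},\qquad h(x)=\frac1{J_p}\int_{\omega_0}^\infty(1-\cos\omega x)\,\omega^{-1-p}d\omega .
\]
Here $0\le|x|^p-h(x)\le\frac32x^2\omega_0^{2-p}$.
For $p=2$, take $\kappa=1/8$ and $h(x)=2(1-\cos\omega_0x)/\omega_0^2$, for which $0\le x^2-h(x)\le\omega_0^2x^4/12$.

\medskip\noindent\emph{Expectation over the projections:}
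Fix $\Delta$ with $s=\|\Delta\|\in[1,R]$.
Put $z_{ij}=\tr(W_i^\top\Delta V_j)$ and $\sigma_j=\|\Delta V_j\|/s$.
Given $V_j$, we have $z_{ij}\sim\mathcal N(0,s^2\sigma_j^2)$.
If $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $\Delta^\top\Delta/s^2$, each $\sigma_j^2$ has the law of
\[
\sigma^2=\frac mr\sum_{i\le m}\lambda_i\sum_{l\le r}O_{il}^2 .
\]
This is a convex combination of the variables $mO_{il}^2$, so $\sigma$ has Property 1.
Since $\lambda_1\ge1/m$, we also have $\sigma^2\ge O_{11}^2/r$.
By the choice of $\zeta$, all $|z_{ij}|$ exceed $\zeta$ except with probability $\delta/10$.

The function $\lambda\mapsto\E\sigma^p$ is concave.
If $\Delta$ has stable rank at least $\rho$, then every $\lambda_i\le1/\rho$, so $\lambda$ is a convex combination of uniform distributions on $\rho$ coordinates.
In that case $\E\sigma^p\ge\E\xi^p$.

Let $\mu_p=\E|g|^p\ge1/3$.
Since $\E z_{11}^4\le9s^4$, we have $\E|z_{11}|^{p'}\le9s^{p'}$.
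Then \eqref{eq:h} and \eqref{eq:param} give
\begin{equation}\label{eq:mean}
s^p\big(\mu_p\E\sigma^p-\eps/120\big)\le\E h(z_{11})\le s^p\mu_p .
\end{equation}

\noindent\emph{Concentration over the projections:}
Let $\bar h=a^{-2}\sum_{i,j}h(z_{ij})$. We claim that
\begin{equation}\label{eq:conc}
\PP\big[\,|\bar h-\E h(z_{11})|>\eps s^p/120\,\big]\le6e^{-\eps^2a/C}\le\delta/10 .
\end{equation}
We use Bernstein's inequality \cite{Vershynin}: an average of $a$ independent variables of bounded $\psi_1$ norm deviates from its mean by more than $x\le1$ with probability at most $2e^{-x^2a/C}$.

The variables $s^{-p}\E[h(z_{1j})\mid V_j]$ are independent and lie in $[0,1+\sigma_j^2]$.
Except with probability $4e^{-\eps^2a/C}$, their average is within $\eps/240$ of its mean and $a^{-1}\sum_j\sigma_j^2\le2$.
Condition on such $V_1,\dots,V_a$.
The row averages $s^{-p}a^{-1}\sum_jh(z_{ij})$ are then independent over $i$ and lie in $[0,\,1+s^{-2}a^{-1}\sum_jz_{ij}^2]$.
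By the triangle inequality, their $\psi_1$ norms are at most $C(1+a^{-1}\sum_j\sigma_j^2)\le3C$.
A second application of Bernstein's inequality proves \eqref{eq:conc}.

\medskip\noindent\emph{Comparing the two distances:}
Condition on projections for which the good events above hold for both $X-Y$ and $X-Z$.
Then $D(X,Y)$ and $D(X,Z)$ are each binomial with $k$ trials. Call their success probabilities $\pi_Y$ and $\pi_Z$.
Put $B=\kappa\mu_p\omega_0^p\|X-Y\|^p\ge\omega_0^p/48$.
By \eqref{eq:mean}, \eqref{eq:conc} and $\E\xi^p\ge1/3$,
\begin{align*}
\pi_Y&\le\pi_0+B(1+\eps/20),\\
\pi_Z&\ge\pi_0+Bc^p(\E\xi^p-\eps/20)\ge\pi_0+B(1+\eps)(1-3\eps/20)\ge\pi_0+B(1+0.7\eps).
\end{align*}
Compare both distances with $k(\pi_0+B(1+\eps/3))$.
If $p<1$, then $\pi_0=0$, and by Chernoff's bound each falls on the wrong side with probability at most $e^{-\eps^2Bk/C}$.
If $p\ge1$, Hoeffding's bound gives $e^{-\eps^2B^2k/C}$.
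With $k$ as in \eqref{eq:param}, each probability is at most $\delta/10$.
The total failure probability is below $\delta$.
\end{proof}

\section{Bounds at a Single Scale}\label{app:eps}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
\emph{Upper bounds:}
For rank one, apply Theorem~\ref{thm:upper} with $p=2$ and $\rho=1$.
For dense codes, the derivative of \eqref{eq:rl2} is bounded below on $[1,4]$ by a positive constant.
The two probabilities of disagreement therefore differ by at least $\eps/C$, and Hoeffding's bound applies to independent bits.

\medskip\noindent\emph{Lower bound:}
Take $r=\rho=1$, $c=1+\eps$ and $R=4$, so that \eqref{eq:A} holds.
Fix a realization of the code with error at most $\delta$ under $\mathcal D$.
As in Theorem~\ref{thm:lower}, either $k\ge\eps^{-4}L$ or Lemma~\ref{lem:gap} applies.

Put $\Phi(z)=\Psi(\tau_0z)$, and write $\Phi_0=\Phi(1)$, $\Phi_1=\Phi'(1)$ and $\Phi_2=-\Phi''(1)$.
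By Lemma~\ref{lem:psi}(a), $\Phi$ is concave and $\Phi''$ is nondecreasing. Hence
\[
\Phi(z)\le\Phi_0+\Phi_1(z-1)-\tfrac12\Phi_2(1-z)_+^2\qquad(z\ge0).
\]
Substitute $z=c'^2\xi^2$, where $c'^2=(1+\eps)^4\le1+5\eps\le3/2$.
With $v=\E(1-c'^2\xi^2)_+^2$, inequality \eqref{eq:gap} at $s=1$ gives
\begin{equation}\label{eq:single}
\eta\Phi_0+j/32\le5\eps\Phi_1-v\Phi_2/2 .
\end{equation}
In particular $\Phi_1>0$, and so $\Phi_0>0$.

Write $\xi^2=mg_1^2/\sum_{i\le m}g_i^2$ with independent standard Gaussians $g_i$. Then
\[
v\ge\tfrac14\,\PP[\xi^2\le1/3]\ge\tfrac14\,\PP[g_1^2\le1/12]\;\PP[\chi^2_{m-1}\ge m/4]\ge1/C,
\]
since the last probability is at least $1/12$ by the Paley--Zygmund inequality.
Thus $y=v/(10\eps)\ge1$ for small $\eps$, and \eqref{eq:single} gives $\Phi_2\le\Phi_1/y$.
As $\Phi'$ is convex,
\[
\Phi(1+y)\ge\Phi_1y-\Phi_2y^2/2\ge\Phi_1y/2 .
\]
By Lemma~\ref{lem:psi}(b) and concavity,
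\[
\Phi(1+y)\le32\,\Phi\big((1+y)/256\big)\le32\Phi_0+\Phi_1y/4 .
\]
Therefore $\Phi_1\le128\Phi_0/y$, and \eqref{eq:single} yields $\eta\le6400\,\eps^2/v\le C\eps^2$.
Since $k=j/(80\eta)^2$, we obtain $k\log(40k)\ge\eps^{-4}L/C$, which implies the stated bound.
\end{proof}

\end{document}
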